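# Approximate Bisimilarity of Loop-Free Hybrid CSP Processes Is as Hard as Second-Order Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two processes of Hybrid CSP (HCSP) are $(h,\varepsilon)$-approximately bisimilar if they can imitate each other with an error of at most $\varepsilon$ in their values and at most $h$ in each delay. We determine the complexity of this relation on a class of very simple processes. They are sequential, contain no repetition, assign only rational constants, and follow one linear, globally asymptotically stable ODE. For all fixed rational $h,\varepsilon>0$, approximate bisimilarity on this class is many-one equivalent to truth in second-order arithmetic. When the initial state depends on a parameter $w\in[0,1)$, the sets of parameters for which two such processes are bisimilar are exactly the analytical sets. The same holds for acyclic timed automata without invariants, even if $\varepsilon=0$ and one automaton has a single clock. Hence the decidability of approximate bisimilarity under global asymptotic stability, stated by Yan et al., fails in dense time. The cause is that the time tolerance hides an unbounded loop inside a single continuous evolution.

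**Keywords:** HCSP, approximate bisimulation, timed automata, undecidability, analytical sets

## 1 Introduction

Model-based design of an embedded system passes through a chain of models, from differential equations down to code. Neighbouring models seldom agree exactly in their values or their timing. Approximate bisimulation [5] tolerates a bounded error in the observations, and its extension in [9] also tolerates an error in the labels. Yan, Jiao, Li, Wang and Zhan [16] adapted this idea to Hybrid CSP (HCSP). In their relation $\cong_{h,\varepsilon}$, related states are at most $\varepsilon$ apart, and a delay $d$ is answered by a delay $d'$ with $|d-d'|\le h$. Variants of this relation serve as the correctness criterion for generating SystemC and C code [17,15].

It is stated in [16] that $\cong_{h,\varepsilon}$ is decidable when all ordinary differential equations (ODEs) are globally asymptotically stable (GAS), repetitions being bounded by assumption. The algorithm given there samples both processes with a fixed time step. The definition, however, ranges over all real delays. It allows an evolution to be cut into any number of pieces, and it grants the tolerance $h$ anew to each piece. We ask how much this definition can express when the processes themselves are too simple to compute anything.

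The restriction to simple processes matters. With unbounded repetition and arithmetic, HCSP simulates counter machines. With oscillating ODEs and multiplication, the integers can be defined without any loop, as in [12]. Neither mechanism involves approximation, and we exclude both. Our processes behave like timed automata [1] with acyclic control graphs.

For timed automata, exact bisimilarity is decidable [3]. Henzinger, Majumdar and Prabhu [6] and Chatterjee and Prabhu [4] compute distances based on accumulated timing errors to any prescribed accuracy, and distances measured step by step are studied in [14]. Approximating a distance does not decide whether a given tolerance suffices. On the negative side, additive clock constraints make reachability undecidable [2], and bisimilarity is $\Sigma^1_1$-complete for some infinite-state discrete systems [7]. Both results need cycles. Our lower bound needs neither cycles nor additive constraints, and it exceeds every level $\Sigma^1_n$. We know of no earlier undecidability result for $\cong_{h,\varepsilon}$ on timed automata.

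Our contributions are the following.

- We show that the parameter values for which two loop-free GAS processes are approximately bisimilar can form any prescribed analytical subset of $[0,1)$. In particular, the decidability statement of [16] cannot hold for the dense-time relation defined there.
- We prove a matching upper bound for our processes and for acyclic timed automata without invariants. This does not follow directly from the definition, because the bisimulation game has infinite plays in which both players choose real numbers.
- We conclude that, on these classes, the problem is many-one equivalent to truth in second-order arithmetic.

Our results concern the definition in [16]. They do not contradict the discretization theorem of that paper, and we make no claim about the modified definitions in [17,15].

Sec. 2 collects facts from logic. Sec. 3 recalls approximate bisimulation and reduces its delay clauses to a game in the plane. Sec. 4 introduces our HCSP processes. Sec. 5 gives the lower bound, and Sec. 6 the upper bound and the main theorem. Sec. 7 works through an example and Sec. 8 concludes. All proofs are in the Appendix.

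## 2 Preliminary

We write $\mathbb N=\{0,1,\dots\}$, $\mathbb R_0^+$ for the nonnegative reals, and $\|\cdot\|$ for the maximum norm. The symbol $\sim$ ranges over $<,\le,\ge,>$, and $\prec$ over $<,\le$. A linear ODE is GAS if all its eigenvalues have negative real part.

*Second-order arithmetic* is the language of the positive integers with addition and multiplication, in which one may quantify over numbers and over sets of numbers. Its set of true sentences is denoted $\mathrm{Th}_2$. A set of tuples of reals is *analytical* if a formula of this language defines it, without parameters, from the integer parts and binary digits of the coordinates. Rational linear inequalities define analytical sets. The analytical sets are effectively closed under Boolean operations and quantification over reals.

We use two standard facts about the projective classes $\mathbf\Sigma^1_n$, $n\ge1$, on Polish spaces [10,11], and one theorem of J. Robinson [13].

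- **(F1)** $\mathbf\Sigma^1_n$ contains the Borel sets and is closed under countable unions, countable intersections, Borel preimages and projections. A $\mathbf\Sigma^1_n$ set and its complement are $\mathbf\Sigma^1_{n+1}$. From a formula for an analytical set, one can compute an $n$ such that the set is $\mathbf\Sigma^1_n$.
- **(F2)** From $n$ one can compute a formula for an analytical set $U\subseteq\mathbb R\times\mathbb R^2$ such that every $\mathbf\Sigma^1_n$ subset of $\mathbb R^2$ is a section $U_a$ of $U$.
- **(F3)** Addition and multiplication of positive integers are first-order definable from successor and divisibility.

## 3 Transition systems and approximate bisimulation

We follow [16]. Each state $\mathbf q$ of a transition system has an observation $H(\mathbf q)\in\mathbb R^r$. A label is a delay $d\in\mathbb R_0^+$, a discrete action, or the internal action $\tau$. Every state has a delay $0$ to itself, and maximal sequences of $\tau$-steps are compressed into one step. We write $\overset{l}{\Longrightarrow}$ for an $l$-step, optionally preceded and followed by a $\tau$-step.

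The distance $\mathit{dis}(l,l')$ is $|l-l'|$ for two delays. It is $0$ for two discrete actions or for two $\tau$'s, and $\infty$ otherwise.

**Definition 1 ([16]).** A relation between the states of two transition systems is an *$(h,\varepsilon)$-approximate bisimulation* if every related pair $(\mathbf q_1,\mathbf q_2)$ satisfies:

1. $\|H(\mathbf q_1)-H(\mathbf q_2)\|\le\varepsilon$;
2. each $l$-step of either state is answered by a move $\overset{l'}{\Longrightarrow}$ of the other, with $\mathit{dis}(l,l')\le h$ and related targets.

The largest such relation is denoted $\cong_{h,\varepsilon}$.

**Definition 2.** A *clock automaton* has finitely many clocks, locations and edges, an initial location, and an observation $o(p)\in\mathbb Q^r$ for each location $p$. An edge has a source, a target, a set of clocks to reset, and a guard. A guard is a Boolean combination of tests $x\sim c$, where $x$ is a clock and $c\in\mathbb Q$.

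A state $(p,\nu)$ consists of a location and a nonnegative clock valuation, and its observation is $o(p)$. For every $d\ge0$ it has a delay $d$ to $(p,\nu+d)$. Each enabled edge gives a discrete action, and there are no $\tau$-steps. So these are timed automata without invariants. An automaton is *acyclic* if its graph is acyclic. It is *total* if each location has either no outgoing edge, or an enabled edge at every valuation.

For two automata $A,B$ with initial locations $p_0,q_0$, we designate a clock $x_0$ of $A$. Let $\nu_w$ give $x_0$ the value $w$ and all other clocks the value $0$. Put
$$S_{h,\varepsilon}(A,B)=\{w\in[0,1)\mid (p_0,\nu_w)\cong_{h,\varepsilon}(q_0,\mathbf 0)\}.$$

By rescaling time, we may replace any rational $h>0$ by $1$. While neither automaton takes an edge, a position of the bisimulation game is described by the two elapsed times, so it is a point of the plane.

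**Definition 3 (Core).** At a point $(s,y)\in\mathbb R^2$, the *horizontal attack* of length $d>0$ has as its *answers* the points $(s+d,y+e)$ with $e\ge0$ and $|d-e|\le1$. The *vertical attack* of length $d$ has the answers $(s+e,y+d)$, for the same $e$. We call $e$ the length of the answer. A set $Z$ is *defensible* if every attack at a point of $Z$ has an answer in $Z$. The largest defensible subset of a set $W$ is denoted $\mathrm{core}(W)$.

**Lemma 1.** *Let $(p,\nu)$ and $(q,\mu)$ be states of two clock automata. Let $W$ consist of the points $(s,y)\in(\mathbb R_0^+)^2$ such that*

- *$\|o(p)-o(q)\|\le\varepsilon$, and*
- *every edge step of either of $(p,\nu+s)$ and $(q,\mu+y)$ is matched by an edge step of the other, with targets related by $\cong_{1,\varepsilon}$.*

*Then $(p,\nu+s)\cong_{1,\varepsilon}(q,\mu+y)$ iff $(s,y)\in\mathrm{core}(W)$.*

## 4 Clock processes in HCSP

We need only a small fragment of HCSP, with the transition semantics of [16,18]. Assignments and the tests in $G\to P$ are $\tau$-steps, and $G\to P$ terminates if $G$ is false. The evolution $\langle F\,\&\,\mathit{true}\rangle$ follows the ODE $F$ for any duration and never terminates. When it carries an interrupt $\unrhd\,[\!]_i(io_i\to Q_i)$, it may also perform a communication $io_i$ at any time and continue as $Q_i$. All variables are observed, and two processes are compared from the same initial state.

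Call a pair $(A,B)$ of clock automata *admissible* if both are acyclic and total, their clocks are disjoint, and $o(p_0)=o(q_0)$. Fix rationals $h,\varepsilon>0$. Both processes will use a vector $\mathbf o$ of discrete variables, and two variables $a_x,b_x$ for each clock $x$ of either automaton. Their only ODE is
$$F:\qquad h\,\dot a_x=-a_x,\qquad h\,\dot b_x=a_x-b_x\qquad\text{for all clocks }x .$$
Its only eigenvalue is $-1/h$, so it is GAS. The ratio $b_x/a_x$ grows at the constant rate $1/h$ and represents the clock $x$.

For an edge $f$, let $G_f$ be its guard with each $x\sim c$ replaced by $b_x\sim c\,a_x$. Let $R_f$ perform $a_x:=\varepsilon;\ b_x:=0$ for each clock $x$ reset by $f$, and let $p_f$ be the target of $f$. For a location $p$ with outgoing edges $f_1,\dots,f_k$, define
$$
\begin{aligned}
\mathit{Try}(f)&\ \stackrel{\rm def}=\ G_f\to\big(R_f;\ \mathbf o:=\varepsilon\,o(p_f);\ \mathit{Proc}(p_f)\big),\\
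\mathit{Proc}(p)&\ \stackrel{\rm def}=\ \langle F\,\&\,\mathit{true}\rangle\unrhd[\!]_{1\le i\le k}\big(ch!0\to(\mathit{Try}(f_i);\mathit{Try}(f_1);\dots;\mathit{Try}(f_k))\big).
\end{aligned}
$$
The interrupt is omitted if $k=0$. A separate channel for each branch would do equally well. By acyclicity, these definitions unfold to finite terms without repetition.

We call $P_A=\mathit{Proc}(p_0)$ and $P_B=\mathit{Proc}(q_0)$ a pair of *clock processes*. For $w\in[0,1)$, the initial state $v_w$ has $\mathbf o=\varepsilon\,o(p_0)$, all $a_x=\varepsilon$, $b_{x_0}=\varepsilon w$, and all other $b_x=0$.

**Lemma 2.** *For an admissible pair, $P_A\cong_{h,\varepsilon}P_B$ holds from $v_w$ iff $w\in S_{1,1}(A,B)$.*

## 5 Defining sets by approximate bisimulation

### 5.1 Two cores

In this section all planar sets are subsets of $(\mathbb R_0^+)^2$, with coordinates $(s,y)$. The first lemma describes a game that is decided by one attack.

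**Lemma 3 (Barrier).** *Let $a>0$, $J\subseteq\mathbb R_0^+$ and $W=\{s\ne a\}\cup\{y\in J\}$. Then $(0,y_0)\in\mathrm{core}(W)$ iff $J$ meets the interval $[\,y_0+\max(0,a-1),\ y_0+a+1\,]$.*

The second lemma contains the hidden loop.

**Lemma 4 (Ladder).** *Let $0<z\le1$, $X\subseteq\mathbb R_0^+$ and*
$$L(z,X)=\{s>1\}\cup\{y<2s-2z\}\cup\{y>2s-z+1\}\cup\{y=2s,\ s\in X\}.$$
*Then $(0,0)\in\mathrm{core}(L(z,X))$ iff $kz\in X$ for every $k\in\mathbb N$ with $kz\le1$.*

To see the idea, consider a horizontal attack from the line $y=2s$ that stays within $s\le1$. If it is longer than $z$, the defender escapes below the line by standing still. If it is shorter than $z$, the defender escapes above the line by using the full tolerance. If its length is exactly $z$, the defender must return to the line. So the attacker can count in steps of $z$, although neither process takes a discrete step.

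### 5.2 A language of terms

A *predicate of level $n\ge1$* is a condition on $(s_1,\dots,s_n;y)\in(\mathbb R_0^+)^{n+1}$. We put $t_0=0$ and $t_i=s_1+\dots+s_i$. The $t_i$ will be the times at which $A$ resets its clocks, and $y$ will be the only clock of $B$.

*Terms* of level $n$ are given by
$$\varphi::=\ t_n-t_i\sim c\ \mid\ y\sim c\ \mid\ \varphi\wedge\varphi\ \mid\ \varphi\vee\varphi\ \mid\ \varphi[y:=0]\ \mid\ \Delta\psi ,$$
where $0\le i\le n$, $c\in\mathbb Q$, and $\psi$ has level $n+1$. The first five forms have their usual meaning. The term $\Delta\psi$ holds at $(s_1,\dots,s_n;y)$ iff
$$(0,y)\in\mathrm{core}\{(s,y')\mid\psi(s_1,\dots,s_n,s;y')\}.$$
We also apply these operations to arbitrary predicates.

**Lemma 5.** *From a term $\varphi$ of level 1 one can compute an admissible pair $(A,B)$, where $B$ has one clock, such that $S_{1,1}(A,B)=\{w\in[0,1)\mid\varphi(w;0)\}$.*

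Disjunction is implemented by a form of Defender's forcing [7].

### 5.3 Expressible predicates

A predicate of level $n$ is *expressible* if, for each $M\in\mathbb N$, one can compute a term that agrees with it whenever $t_n\le M$. All constructions below are uniform in their data.

**Lemma 6.** *Every rational linear inequality in $s_1,\dots,s_n,y$ is expressible.*

Write $z\mid w$ if $z>0$ and $w\in z\mathbb N$. Let $\mathcal M$ be the structure on $[0,1]$ whose relations are $\mid$ and all rational linear inequalities. The ladder expresses both $\mid$ and its negation, which leads to the next lemma.

**Lemma 7.**

1. *For every first-order formula $\theta(s_1,\dots,s_n)$ of $\mathcal M$, the predicate "$s_1,\dots,s_n\le1$ and $\mathcal M\models\theta$" is expressible.*
2. *Every analytical subset of $[0,1)$ is definable in $\mathcal M$, effectively from its formula.*

**Theorem 1 (Lower bound).** *From a formula for an analytical set $S\subseteq[0,1)$, one can compute*

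1. *an admissible pair $(A,B)$ with $S_{1,1}(A,B)=S$, and*
2. *acyclic clock automata $A',B'$ with $S_{1,0}(A',B')=S$.*

*Each of $B$ and $B'$ has a single clock.*

## 6 Complexity of approximate bisimilarity

### 6.1 The upper bound

The definition of a core quantifies over arbitrary sets of points, so it is a third-order statement. To lower its order, we show that the attacker needs only countably many moves at each point. Call an attack *short* if its length is less than $1$.

**Lemma 8.** *Let $W\subseteq\mathbb R^2$ be $\mathbf\Sigma^1_n$. Let $Z$ be the largest subset of $W$ such that every short attack at a point of $Z$ has an answer in $Z$. Then $Z$ is $\mathbf\Sigma^1_n$.*

Only boundedly many longer attacks can occur before the clocks of one automaton exceed all constants. This gives the upper bound.

**Theorem 2 (Upper bound).** *Given two acyclic clock automata, locations $p,q$, and rationals $h>0$ and $\varepsilon\ge0$, one can compute a formula of second-order arithmetic that defines $\{(\nu,\mu)\mid(p,\nu)\cong_{h,\varepsilon}(q,\mu)\}$.*

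### 6.2 The main theorem

**Theorem 3.** *Fix rationals $h,\varepsilon>0$.*

1. *A set $S\subseteq[0,1)$ is analytical iff $S=\{w\mid P_A\cong_{h,\varepsilon}P_B\text{ from }v_w\}$ for some pair of clock processes.*
2. *Deciding $P_A\cong_{h,\varepsilon}P_B$ from $v_w$, given an admissible pair and a rational $w$, is many-one equivalent to $\mathrm{Th}_2$.*

*For fixed rationals $h>0$ and $\varepsilon\ge0$, both statements also hold for the sets $S_{h,\varepsilon}(A,B)$ of acyclic clock automata. In all cases they remain true when $B$ is restricted to one clock.*

**Corollary 1.** *For all rationals $h,\varepsilon>0$, each of the following holds for some fixed pair of clock processes.*

1. *Approximate bisimilarity from $v_w$ is undecidable for rational $w$.*
2. *The set of $w$ for which the processes are approximately bisimilar is not Borel.*
3. *The processes are approximately bisimilar from $v_0$ iff every real is constructible. This statement is independent of ZFC, if ZFC is consistent.*

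### 6.3 What remains decidable

The lower bound needs both a positive tolerance and consecutive delays. For $h=0$, the product region construction of [3] decides the relation on clock automata. If a delay may not directly follow a delay, then plays on acyclic automata have bounded length. The winner is then determined by a sentence of linear real arithmetic.

The problem also becomes decidable when a gap in the tolerance is allowed. The next statement adapts the approximation results of [6,4], and we claim no novelty for the method.

**Proposition 1.** *There is an algorithm that takes rational states of two clock automata, possibly cyclic, and rationals $h,\varepsilon\ge0$ and $\eta>0$. It always terminates. It returns true if the states are related by $\cong_{h,\varepsilon}$, and false if they are not related by $\cong_{h+\eta,\varepsilon}$.*

For clock automata, this is a guarantee that a procedure based on a time grid can provide.

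## 7 Case study

We illustrate the construction with a pair that tests whether $1/w$ is an integer. In Lemma 4, take $z=w$ and let $X$ be the complement of the interval $(1-w,1)$. The set $L(w,X)$ is described by linear inequalities in $w,s,y$. Lemmas 6, 5 and 2 turn it into two fixed clock processes. For $0<w<1$, they are approximately bisimilar from $v_w$ iff no multiple of $w$ lies in $(1-w,1)$.

| $w$ | values of $s$ that the attacker can force | forbidden interval | bisimilar |
|---|---|---|---|
| $1/3$ | $0,\ 1/3,\ 2/3,\ 1$ | $(2/3,1)$ | yes |
| $0.3$ | $0,\ 0.3,\ 0.6,\ 0.9$ | $(0.7,1)$ | no |
| $1/4$ | $0,\ 1/4,\ 1/2,\ 3/4,\ 1$ | $(3/4,1)$ | yes |

For $w=0.3$, the attacker lets $P_A$ evolve three times for $0.3h$. The first two answers of $P_B$ must have duration $0.6h$, and the third attack has no safe answer. The communications that follow only check linear inequalities. As $w$ tends to $0$, the verdict changes infinitely often, while the two processes stay the same.

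## 8 Conclusion

With a positive time tolerance, approximate bisimilarity of clock processes and of acyclic clock automata has exactly the complexity of second-order arithmetic. Stability, bounded repetition and linear dynamics therefore do not make the relation decidable. For clock automata, a small gap in the time tolerance restores decidability.

Two questions remain open. We have not minimized the number of clocks of the first automaton. We also do not know whether the lower bound persists when the second process contains no ODE, as happens when one checks a proposed discretization.

## Appendix

***Proof of Lemma 1:*** Let $Z$ be the set of $(s,y)$ for which the two states are related. The clauses for observations and edges give $Z\subseteq W$, and the clause for delays shows that $Z$ is defensible. So $Z\subseteq\mathrm{core}(W)$.

Conversely, add to $\cong_{1,\varepsilon}$ all pairs with $(s,y)\in\mathrm{core}(W)$. They satisfy the clauses for observations and edges, by the definition of $W$. Positive delays are answered inside the core, and the delay $0$ is answered by $0$. So the enlarged relation is an approximate bisimulation. ∎

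***Proof of Lemma 2:*** The ODE and the resets preserve $0<a_x\le\varepsilon$ and $0\le b_x\le\varepsilon$. Hence two reachable states are within distance $\varepsilon$ iff their vectors $\mathbf o$ are.

After $\tau$-compression there are two kinds of reachable state.

- A *resting* state executes some $\mathit{Proc}(p)$. Any code after it is unreachable, since $\mathit{Proc}(p)$ never terminates. The state has $\mathbf o=\varepsilon\,o(p)$ and represents $(p,\nu)$, where $\nu(x)=b_x/a_x$. It has no $\tau$-step, and its delay $hd$ corresponds to the delay $d$ of the automaton.
- A *transient* state $m$ is reached by a communication. Apart from the delay $0$, it has exactly one step, a $\tau$-step to a resting state $m^+$.

By totality, $m^+$ represents the result of an enabled edge. Every enabled edge $f_i$ is obtained in this way, through branch $i$.

Given a $(1,1)$-approximate bisimulation of the automata, relate the resting states that represent related states. Also relate transient states $m_1,m_2$ if their observations are within $\varepsilon$ and $m_1^+,m_2^+$ are related. By the description above, this is an $(h,\varepsilon)$-approximate bisimulation.

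Conversely, consider two resting states related by $\cong_{h,\varepsilon}$. Delays are answered by plain delays. A communication leading to $m_1$ is answered by a move to some $m_2$ or $m_2^+$. The second case is impossible, because $m_2^+$ cannot answer the $\tau$-step of $m_1$. Playing that step gives $m_1^+\cong_{h,\varepsilon}m_2^+$. (If one allows $\tau$ to be answered by no move, playing the remaining $\tau$-steps in turn reaches the same pair.) Thus the pairs represented by related resting states form a $(1,1)$-approximate bisimulation. ∎

***Proof of Lemma 3:*** The stated interval consists of the heights of the answers to the horizontal attack of length $a$. So the condition is necessary.

Conversely, let $b\in J$ lie in the interval. Let $Z$ be the union of $\{s>a\}$ and the segment from $(0,y_0)$ to $(a,b)$. Then $Z\subseteq W$. At points with $s>a$, answer each attack with the same length.

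Every forward displacement $(d,e)$ along the segment satisfies $e\ge0$ and $|d-e|\le1$. Consider an attack of length $d$ at a point $(s,y)$ of the segment.

- If it is horizontal, answer along the segment when $s+d\le a$, and with length $d$ otherwise.
- If it is vertical and $s+d+1>a$, answer with length $d+1$.
- If it is vertical and $s+d+1\le a$, then $d\le a-s-1\le b-y$, so it can be answered along the segment.

Hence $Z$ is defensible. ∎

***Proof of Lemma 4:*** Call $\{y<2s-2z\}$ the lower region and $\{y>2s-z+1\}$ the upper region. As $0<z\le1$, the line $y=2s$ meets neither of them.

Suppose that $(s,2s)$ is in the core and $s+z\le1$. The answers to the horizontal attack of length $z$ are the points $(s+z,y)$ with $2s\le y\le2s+z+1$. None of them lies in the lower region, the upper region or $\{s>1\}$. Hence $(s+z,2s+2z)$ is in the core. By induction, if $(0,0)$ is in the core, then so is $(kz,2kz)$ whenever $kz\le1$. Such a point belongs to $L(z,X)$ only if $kz\in X$.

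Conversely, assume that all these multiples lie in $X$. Let $Z\subseteq L(z,X)$ consist of $\{s>1\}$, the two regions, and the points $(kz,2kz)$ with $kz\le1$. Answer a vertical attack of length $d$ with length $d+1$, which leads to $s>1$. Answer a horizontal attack that leads to $s>1$ with the same length. The remaining horizontal attacks have $s+d\le1$, so $d\le1$, and we answer them as follows.

| position | attack | length of answer | result |
|---|---|---|---|
| lower region | any | $0$ | lower region |
| upper region | any | $2d$ | upper region |
| $(kz,2kz)$ | $d>z$ | $0$ | lower region |
| $(kz,2kz)$ | $d<z$ | $d+1$ | upper region |
| $(kz,2kz)$ | $d=z$ | $2z$ | $((k+1)z,\,2(k+1)z)$ |

All these lengths differ from $d$ by at most $1$. So $Z$ is defensible. ∎

***Proof of Lemma 5:*** *Construction.* The automaton $A$ has clocks $x_0,x_1,\dots$ up to the highest level of a subterm, and $B$ has the clock $y$. Both have a location for each occurrence of a subterm, and both start at the whole term. For each disjunction $\varphi$, the automaton $A$ has a further location $\varphi^*$, and $B$ has further locations $\varphi^1,\varphi^2$.

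The whole term has *depth* $0$. The further locations of a disjunction are one deeper than the disjunction, and its operands are two deeper. All other operands are one deeper than their parent. Let $D$ exceed all these depths. Both automata also have locations $\top_j,\bot_j$ of depth $j$ for $1\le j\le D$, each with an unguarded edge to $\top_{j+1}$ if $j<D$.

The remaining edges are given in the table, where $\top$ and $\bot$ denote the locations of the next depth.

| $\varphi$, of level $n$ | edges of $A$ | edges of $B$ |
|---|---|---|
| $t_n-t_i\sim c$ | $\varphi\to\top$ if $x_i\sim c$, else $\varphi\to\bot$ | $\varphi\to\bot$ |
| $y\sim c$ | $\varphi\to\bot$ | $\varphi\to\top$ if $y\sim c$, else $\varphi\to\bot$ |
| $\varphi_1\wedge\varphi_2$ | $\varphi\to\varphi_1$, $\varphi\to\varphi_2$ | $\varphi\to\varphi_1$, $\varphi\to\varphi_2$ |
| $\varphi_1\vee\varphi_2$ | $\varphi\to\top$, $\varphi\to\varphi^*$, $\varphi^*\to\varphi_1$, $\varphi^*\to\varphi_2$ | $\varphi\to\varphi^i$, $\varphi^i\to\varphi_i$, $\varphi^i\to\top$ for $i=1,2$ |
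| $\varphi_1[y:=0]$ | $\varphi\to\varphi_1$ | $\varphi\to\varphi_1$, resetting $y$ |
| $\Delta\varphi_1$ | $\varphi\to\varphi_1$, resetting $x_{n+1}$ | $\varphi\to\varphi_1$ |

In all rows but the last, the listed edges of $A$ receive the additional guard $x_n=0$. Their sources are called *instant* locations, and each of them also gets an edge to $\top$ with guard $x_n>0$.

We declare the following pairs of an $A$-location and a $B$-location to *clash*: each $(\bot_j,\bot_j)$, and $(\varphi_1,\varphi_2)$ and $(\varphi_2,\varphi_1)$ for the operands of each conjunction or disjunction. Observations have one coordinate for each clashing pair $(p,q)$. This coordinate is $1$ at $p$ in $A$, is $-1$ at $q$ in $B$, and is $0$ elsewhere. So two observations are more than $1$ apart exactly when the locations clash.

Every edge increases the depth by one, and every state of depth less than $D$ has an enabled edge. The initial observations are $\mathbf 0$. Hence the pair is admissible.

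*Correctness.* Write $\cong$ for $\cong_{1,1}$. We use two observations.

(i) Two states of equal depth are related if one of them is at $\top$. Indeed, these pairs form an approximate bisimulation.

(ii) Let $p$ be an instant location of level $n$, and let $q$ have the same depth and not clash with $p$. Then states at $p$ and $q$ with $x_n=0$ are related iff their edge steps can be matched. Indeed, by (i) the set $W$ of Lemma 1 contains $\{s>0\}$, and $\{(0,0)\}\cup\{s>0\}$ is defensible.

We prove the following claim by induction on a subterm $\varphi$ of level $n$. If $\nu(x_i)=t_n-t_i$ for all $i\le n$, then
$$(\varphi,\nu)\cong(\varphi,y)\iff\varphi(s_1,\dots,s_n;y).$$
Note that $\nu(x_n)=0$. For atoms and for $\varphi_1[y:=0]$, the claim follows directly from (i) and (ii). For a conjunction, a step to $\varphi_i$ can only be answered by the step to $\varphi_i$, so both operands must hold.

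For a disjunction, first consider the pair $(\varphi^*,\varphi^i)$. Steps of $A$ are answered by the step to $\top$, and the step of $B$ to $\top$ is answered arbitrarily. The step of $B$ to $\varphi_i$ must be answered by the step to $\varphi_i$. So this pair is related iff $\varphi_i$ holds. At $(\varphi,\varphi)$, all steps except $\varphi\to\varphi^*$ are harmless by (i). That step can be answered iff some $\varphi_i$ holds.

For $\Delta\varphi_1$, apply Lemma 1 to $(\varphi,\nu)$ and $(\varphi,0)$. At the point $(s,y')$, the two unique edges lead to $\varphi_1$, with valuations that represent $(s_1,\dots,s_n,s;y')$. By induction, $W=\{(s,y')\mid\varphi_1(s_1,\dots,s_n,s;y')\}$, as required.

The lemma is the case $n=1$, $s_1=w$, $y=0$ of the claim. ∎

***Proof of Lemma 6:*** Expressible predicates are closed under $\wedge$, $\vee$ and $[y:=0]$. They also obey the following rule.

**(D)** If $\Phi$ of level $n+1$ is expressible and $K\in\mathbb N$, then $\Delta(\Phi\vee s_{n+1}>K)$ is expressible.

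To get a term that is correct for $t_n\le M$, use a term for $\Phi$ that is correct for $t_{n+1}\le M+K$.

Each step below is proved for all levels and all bounds $M$. Every operand of $\Delta$ that we use is true for $s_{n+1}>K$ on the range considered, with $K$ computable from $M$ and the data. So (D) applies.

*Step 1.* Let $G(s_1,\dots,s_n)$ be a rational affine function. Assume that $s_{n+1}\ne C-G$ is expressible for every rational $C$. We show that $y\sim G$ is expressible.

Choose $C$ such that $a=C-G\ge1$ whenever $t_n\le M$. The interval in Lemma 3 is then $[y+a-1,\,y+a+1]$. Therefore
$$
\begin{aligned}
y\le G&\iff\Delta(s_{n+1}\ne C-G\ \vee\ y\le C-1),\\
y\ge G&\iff\Delta(s_{n+1}\ne C-G\ \vee\ y\ge C+1),
\end{aligned}
$$
and likewise for strict inequalities. For $G=t_n-t_i+c$, the assumed predicate is $t_{n+1}-t_i\ne C-c$, which is a disjunction of atoms. Hence $y\sim t_n-t_i+c$ is expressible.

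*Step 2: $y\prec t_j-t_i+c$, for any $i,j\le n$.* Split into the cases $m-1\le t_n-t_j<m$ for $m=1,\dots,M+1$. In case $m$, use
$$\Delta\big(t_{n+1}-t_j\ne m\ \vee\ y\prec t_{n+1}-t_i-m+c\big),$$
whose operand is expressible by Step 1. This is a barrier at $a=m-(t_n-t_j)\in(0,1]$. On the barrier $t_{n+1}=t_j+m$, so $J=\{y'\mid y'\prec t_j-t_i+c\}$. This downward closed set meets $[y,y+a+1]$ iff it contains $y$.

*Step 3: $t_k-t_l\prec t_j-t_i+c$, for any $i,j,k,l\le n$.* Split into the cases $m-1\le t_n-t_k<m$. In case $m$, use
$$\Delta\Big(t_{n+1}-t_k\ne m\ \vee\bigvee_{r=-M}^{M}\big(y=t_{n+1}-t_l-m+r\ \wedge\ y\prec t_j-t_i+c+r\big)\Big)[y:=0].$$
The operand is expressible by Steps 1 and 2. On the barrier, the equation reads $y=t_k-t_l+r$. If the desired inequality fails, then $J$ is empty. If it holds, then $J$ contains the fractional part of $t_k-t_l$, which lies in the interval $[0,a+1]$ of Lemma 3.

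*Step 4: inequalities without $y$.* If $\Psi$ does not depend on $y$, then $\Delta\Psi$ says that $\Psi$ holds for all $s_{n+1}\ge0$. Indeed, the whole quadrant is defensible, and any positive value of $s_{n+1}$ can be reached by one attack. Consequently,
$$\Delta(s_{n+1}\ne s_i\vee\Psi)\iff\Psi(s_1,\dots,s_n,s_i).$$
By Step 3, the predicate $s_{n+1}\ne s_i$ is expressible. So we may introduce new variables that are copies of old ones.

After clearing denominators, an inequality without $y$ has the form
$$s_{i_1}+\dots+s_{i_p}\prec s_{j_1}+\dots+s_{j_q}+c,$$
with repetitions allowed. Introduce $s_{n+1},\dots,s_{n+p+q}$ as copies of these summands, in this order. The inequality becomes $t_{n+p}-t_n\prec t_{n+p+q}-t_{n+p}+c$, which is covered by Step 3.

*Step 5.* By Step 4, the assumption of Step 1 holds for every rational affine $G$. This gives all inequalities in which $y$ occurs. ∎

***Proof of Lemma 7:*** (1) Put $\theta$ in negation normal form. We use induction on $\theta$, for all levels and all assignments of its free variables to the $s_i$. At each stage we conjoin the conditions $s_1,\dots,s_n\le1$. Linear inequalities and their negations are covered by Lemma 6.

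Let $z=s_i>0$ and $w=s_j$. Then $z\mid w$ fails iff no element of $z\mathbb N$ equals $w$. It holds iff no element of $z\mathbb N$ lies in $(w-z,w)$. Only multiples that are at most $1$ matter here. By Lemma 4, the two conditions are given by $(\Delta L(z,X))[y:=0]$, with
$$X=\{s\ne w\}\qquad\text{and}\qquad X=\{s\le w-z\}\cup\{s\ge w\}$$
respectively, where $s=s_{n+1}$. In both cases $L(z,X)$ is a positive Boolean combination of linear inequalities in $z,w,s,y$, and it contains $\{s>1\}$. So Lemma 6 and (D) apply. The case $z=0$ is separated by a linear test.

For a quantifier, assign the bound variable to $s_{n+1}$. Let $\Phi$ be the predicate of the body, which does not depend on $y$ and implies $s_{n+1}\le1$. As in Step 4, the universal quantifier is $\Delta(\Phi\vee s_{n+1}>1)$. The existential quantifier is
$$\Delta(y\ne1\ \vee\ \Phi\ \vee\ s_{n+1}>2)[y:=0].$$
Indeed, by Lemma 3 with the coordinates exchanged, this holds iff $\Phi$ holds for some $s_{n+1}\in[0,2]$.

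(2) Represent a positive integer $n$ by $1/n$. The set of representatives is $\{z: z\mid1\}$. The successor of $n$ is represented by the largest representative below $1/n$. Moreover, $m$ divides $n$ iff $(1/n)\mid(1/m)$. By (F3), all arithmetical relations on the representatives are definable. In particular, so is the map $1/n\mapsto2^{-n}$.

For $w\in[0,1)$ and $z=2^{-n}$, the $n$-th binary digit of $w$ is $1$ iff
$$\exists u\,\big((2z)\mid u\ \wedge\ u+z\le w<u+2z\big).$$
So the digits of $w$ are definable. Let a real in $[0,1)$ code the set of $n$ such that its digit at position $2n$ is $1$. Every set $T$ of positive integers has a code, namely $\sum_{n\in T}4^{-n}$. Replacing set quantifiers by quantifiers over codes translates any second-order formula about the digits of $w$ into a formula of $\mathcal M$. ∎

***Proof of Theorem 1:*** Lemma 7, with $n=M=1$, gives a term $\varphi$ such that $\varphi(w;0)$ holds iff $w\in S$, for $w\in[0,1)$. Lemma 5 then gives (1).

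For (2), we replace differences in value by differences in time. The observations of $A$ and $B$ lie in $\{-1,0,1\}^r$. Modify each automaton as follows.

- Give all old locations the observation $0$.
- Add locations $(j,i)$ with observation $j$, for $1\le j\le r$ and $i\in\{-1,0,1\}$.
- From each old location $p$ and for each $j$, add an unguarded edge to $(j,o_j(p))$ that resets all clocks.
- From $(j,i)$, add an edge that is enabled exactly when a fixed clock equals $2+i$. It leads to a new location with observation $0$ and no outgoing edges.

With all clocks at $0$, the locations $(j,i)$ and $(j,i')$ are related by $\cong_{1,0}$ iff $|i-i'|\le1$. This is necessary because the delay $2+i$ must be answered by $2+i'$. It is sufficient by Lemma 1: the segment from $(0,0)$ to $(2+i,2+i')$, continued by a ray of slope $1$, is then defensible, and along it the two edges are enabled simultaneously.

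Old edges can only be answered by old edges, and the new edge for coordinate $j$ only by the new edge for $j$. So the new edges at old locations $p,q$ can be matched iff $\|o(p)-o(q)\|\le1$. Hence, on old locations, $\cong_{1,0}$ for the new automata coincides with $\cong_{1,1}$ for $A,B$. ∎

***Proof of Lemma 8:*** Call a short attack, at any point of the plane, *fatal* if it has no answer in $Z$. A point with a fatal attack is not in $Z$.

Suppose that the horizontal attack of length $d$ at $\mathbf u=(s,y)$ is fatal, and put $s^*=s+d$. This means that $Z$ misses the segment $\{s^*\}\times[y,\,y+d+1]$. We note:

($*$) For $0\le b\le a<d$, the horizontal attack of length $d-a$ at $\mathbf u+(a,b)$ is fatal.

Indeed, all its answers lie in the same segment.

*Locating the fatal attacks.* Assume in addition that $\mathbf u$ lies in the closure $\overline Z$. There are two cases.

*Case 1: $Z$ misses $\{s^*\}\times[y-\delta,y]$ for some $\delta>0$.* Shrink $\delta$ so that $d+\delta<1$. Then the horizontal attack of length $d+\delta$ at $\mathbf u-(\delta,\delta)$ is fatal. By ($*$), $Z$ misses all points $\mathbf u+(a,b)$ with $-\delta\le b\le a<d$. So $\mathbf u$ minimizes the function $(s',y')\mapsto y'-s'$ on the intersection of $\overline Z$ with some rational open box. There are countably many such boxes. Hence $\mathbf u$ lies on one of countably many lines of slope $1$, which depend only on $Z$.

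*Case 2: points of $Z$ on the vertical line through $s^*$ approach $(s^*,y)$ from below.* For rationals $\alpha,\beta$, define the nondecreasing function
$$g_{\alpha,\beta}(v)=\sup\{y'\le\beta\mid (s',y')\in Z\text{ for some }s'\in[\alpha,v]\}\qquad(v\ge\alpha),$$
with $\sup\emptyset=-\infty$. Choose $\alpha\in(s,s^*)$ and $\beta\in(y,\,y+\alpha-s)$. By ($*$) and the missed segment, $Z$ misses $[\alpha,s^*]\times[y,\beta]$. Hence $g_{\alpha,\beta}(s^*)=y$.

A monotone function takes only countably many values more than once. So either $\mathbf u$ lies on one of countably many horizontal lines, which depend only on $Z$, or $s^*$ is the unique solution of $g_{\alpha,\beta}(v)=y$. By monotonicity, this unique solution is a Borel function of $y$ with a Borel domain.

We have thus found a countable family $\mathcal L$ of lines of slope $0$ or $1$, and countably many partial Borel maps from points to short attacks. Every fatal horizontal attack at a point of $\overline Z$ outside these lines is the value of one of these maps.

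Now apply ($*$) with $b=0$ or $b=a$. On each line of $\mathcal L$, the points that have a fatal horizontal attack form a union of nondegenerate intervals. Such a union is Borel, and it is disjoint from $Z$. Remove all these points from $\overline Z$, and repeat the argument for vertical attacks. We obtain a Borel set $E\supseteq Z$ and partial Borel maps $f_0,f_1,\dots$ from points to short attacks such that:

($**$) Every fatal attack at a point $\mathbf u\in E$ is one of the $f_i(\mathbf u)$.

*A definition of $Z$.* Let $Z'$ be the set of points $\mathbf u$ for which there is a family $(\mathbf u_\sigma)$ in $E\cap W$, indexed by the finite sequences $\sigma$ of natural numbers, such that

- $\mathbf u_\emptyset=\mathbf u$, and
- $\mathbf u_{\sigma i}$ answers the attack $f_i(\mathbf u_\sigma)$ at $\mathbf u_\sigma$, whenever that attack is defined.

By (F1), $Z'$ is $\mathbf\Sigma^1_n$. Choosing answers in $Z$ recursively shows that $Z\subseteq Z'$.

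For the converse, note that every member of such a family lies in $Z'$. Consider a short attack at $\mathbf u\in Z'$. If it is not fatal, it has an answer in $Z\subseteq Z'$. If it is fatal, it is some $f_i(\mathbf u)$ by ($**$), so it again has an answer in $Z'$. Since $Z'\subseteq W$, the maximality of $Z$ gives $Z'=Z$. ∎

***Proof of Theorem 2:*** Rescale time so that $h=1$, and let $M\in\mathbb N$ bound all guard constants. We use induction on the sum of the lengths of the longest paths from $p$ and from $q$.

By the induction hypothesis, the set $W=W(\nu,\mu)$ of Lemma 1 is defined by a computable formula in $\nu,\mu,s,y$. So we can compute $n$ such that $W(\nu,\mu)$ is $\mathbf\Sigma^1_n$ for all $\nu,\mu$. Fix $\nu,\mu$, and put
$$Z=\mathrm{core}(W),\qquad Z_j=Z\cap\{s+y\ge j\}.$$

The states $(p,\nu+s)$ with $s>M$ are exactly bisimilar to one another, because all their clocks exceed $M$. By Lemma 1, $Z\cap\{s>M\}$ therefore has the form $(M,\infty)\times Y$. Vertical attacks show that $Y$ is upward closed. So this part of $Z$ is Borel, and symmetrically so is $Z\cap\{y>M\}$. In particular, $Z_{2M+1}$ is Borel.

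Suppose that $Z_{j+1}$ is $\mathbf\Sigma^1_m$, with $m\ge n$. Let $W_j$ consist of the points of $W\cap\{s+y\ge j\}$ at which every attack of length at least $1$ has an answer in $Z_{j+1}$. By (F1), $W_j$ is $\mathbf\Sigma^1_{m+2}$.

Attacks of length at least $1$ increase $s+y$ by at least $1$, so $Z_j\subseteq W_j$. Short attacks at points of $Z_j$ have answers in $Z_j$. If $V\subseteq W_j$ also contains answers to all short attacks at its points, then $V\cup Z$ is defensible, so $V\subseteq Z_j$. Lemma 8 therefore shows that $Z_j$ is $\mathbf\Sigma^1_{m+2}$.

By downward induction, $Z=Z_0$ is $\mathbf\Sigma^1_N$ for $N=n+4M+2$. This bound does not depend on $\nu,\mu$. Let $U$ be the set given by (F2) for $N$. The core is one of the sections of $U$, and it contains every defensible subset of $W$. Hence
$$(p,\nu)\cong_{1,\varepsilon}(q,\mu)\iff\exists a\,\big((0,0)\in U_a\ \wedge\ U_a\subseteq W(\nu,\mu)\ \wedge\ U_a\text{ is defensible}\big).$$
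The right-hand side quantifies only over reals, so it gives the required formula. ∎

***Proof of Theorem 3:*** Statement (1) follows from Theorem 1(1), Theorem 2 and Lemma 2.

For (2), given a sentence $\theta$, apply Theorem 1 to $S=\{w\in[0,1)\mid\theta\}$ and take $w=0$. In the other direction, substitute the rational $w$ into the formula of Theorem 2.

For clock automata, multiply the guard constants in Theorem 1 by $h$ and apply that theorem to the analytical set $S/h$. If $h<1$, this set lies in $[0,1/h)$ rather than $[0,1)$, which needs one adjustment. Let $\Phi$ be the level-2 predicate "$s_2\le1$ and $s_2\in S$". It is expressible by the proof of Lemma 7, where only the variables occurring in the formula need to be bounded by $1$. By Lemma 6 and Step 4 of its proof, $\Delta(s_2\ne hs_1\vee\Phi)$ is expressible and says that $hs_1\in S$. Use a term that is correct for $t_1\le\lceil1/h\rceil$, together with the claim in the proof of Lemma 5, which holds for all $s_1\ge0$.

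Finally, if $\varepsilon>0$, multiply the observations by $\varepsilon$. If $\varepsilon=0$, apply the modification of Theorem 1(2) before rescaling time. The upper bounds are given by Theorem 2. ∎

***Proof of Corollary 1:*** Apply Theorem 3(1) to the following sets.

For (1), take the set of $2^{-k}$, $k\ge1$, such that the $k$-th Turing machine halts.

For (2), take the set of $w$ whose digits at even positions code a well-founded tree on $\mathbb N$. Its preimage under the continuous map $T\mapsto\sum_{n\in T}4^{-n}$ is the set of codes of well-founded trees, which is not Borel [10].

For (3), take $\{w\in[0,1)\mid\theta\}$, where $\theta$ is the $\Pi^1_3$ sentence stating that every real is constructible. This sentence holds in Gödel's constructible universe and fails after adding a Cohen real [8]. All our proofs take place in ZFC. ∎

***Proof of Proposition 1:*** Choose a rational $\delta\le\eta/4$ such that all guard constants are integer multiples of $\delta$. Let $M$ be a positive multiple of $\delta$ that bounds them. Use the regions of [1] with time unit $\delta$ and bound $M$.

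For each automaton $A$, let $\hat A$ be the system whose states are pairs of a location and a region, with the usual edge steps. It has a delay $k\delta$ from a region $\rho$ to a region $\rho'$ if $\nu+d\in\rho'$ for some $\nu\in\rho$ and some $d\in[k\delta,(k+1)\delta)$. In that case every $\nu\in\rho$ admits such a $d$. To see this, add a fresh clock with value $0$ and bound $(k+1)\delta$, and use that region equivalence is a time-abstract bisimulation. Hence membership in a region is a $(\delta,0)$-approximate bisimulation between $A$ and $\hat A$.

Tolerances add when these relations are composed. For the given states and their regions, we get
$$A\cong_{h,\varepsilon}B\ \Longrightarrow\ \hat A\cong_{h+2\delta,\varepsilon}\hat B\ \Longrightarrow\ A\cong_{h+4\delta,\varepsilon}B .$$

The systems $\hat A,\hat B$ have finitely many states, and all delays above $M$ lead to the same region. So all attacks longer than $M+h+2\delta$ impose the same condition, and only finitely many labels need to be examined. The middle relation can therefore be computed by the usual greatest fixed point iteration. The algorithm returns its value. ∎
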